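\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xb}{\mathbf{X}_{\mathrm{bin}}}
\newcommand{\pb}{p_{\mathrm{bin}}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\beta}_{\mathrm{true}}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\A}{\bm{A}}
\newcommand{\ab}{\bm{a}}
\newcommand{\eb}{\bm{e}}
\newcommand{\h}{\bm{h}}
\newcommand{\q}{\bm{q}}
\newcommand{\rb}{\bm{r}}
\newcommand{\ub}{\bm{u}}
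\newcommand{\vb}{\bm{v}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Linear Convergence for\\ Non-Convex Regularized Binned Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutting each feature at its quantiles turns a sparse additive model into a structured linear regression. The main theorem of Oymak, Mahdavi and Chen says that projected gradient descent solves this regression at a linear rate from a nearly minimal number of samples. Their proof uses Gaussian complexity and chaining for bins of random size, and an additional coupling for bins of equal size. We give one elementary proof for both cases, using only Hoeffding's lemma, a stopping time and a net of the sphere. For equal bins it also removes a sample requirement that is quadratic in the sparsity, and it improves the noise term. For random bins, the failure probability in the original statement is too small to be true. We give a counterexample and prove the theorem with the best possible order of the exponent.
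\end{abstract}

\section{Introduction}

Additive models describe a nonlinear response by one curve per feature,
\[
\hat y_i=\sum_{j=1}^p f_j(\X_{i,j}).
\]
If each $f_j$ is constant on the quantile bins of its feature, fitting the model is a linear regression with a one-hot design $\Xb$. Oymak, Mahdavi and Chen \cite{OMC} proposed to solve this regression by projected gradient descent over models with few active features and few pieces per feature. Their main result \cite[Theorem 3.4]{OMC} gives linear convergence once the sample size exceeds the number of pieces by a logarithmic factor.

Its proof has three probabilistic parts. The rate comes from a uniform deviation bound for independent subgaussian rows, combined with Gaussian complexity estimates. The noise term comes from generic chaining. Bins of equal size make the rows dependent, and are handled by coupling them to bins of random size. This suggests a question: \textit{can a single elementary estimate do the work of all three parts?}

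We show that it can. For fixed $\w$, and fixed $\vb$ whose blocks sum to zero, we build $\w+\Xb\vb$ one feature at a time. The squared length minus its mean is a martingale, and Hoeffding's lemma controls its increments up to the first large deviation.

\medskip\noindent{\bf Contributions.} We give a short and complete proof of the convergence theorem. Two observations account for the saving. First, under either binning scheme, the samples can be split into cells that are labelled independently and in which no bin occurs twice. One calculation therefore covers both schemes. Second, the noise can serve as the starting point $\w$ of the martingale, so it needs no estimate of its own.

For equal bins, our result contains the original claim and strengthens it. For random bins, we obtain the same sample size, rate and noise term, but the failure probability is $\exp(-Cn_0)$, where $n_0$ is the sample threshold, in place of the printed $\exp(-Cn)$. This change is forced: Proposition \ref{prop:sharp} shows that the printed version is false and that ours is optimal up to the value of $C$.

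\subsection{Related work}

We know of no proof of the theorem other than the one in \cite{OMC}. The related convex method of Alaya et al.\ \cite{ABGG} is analyzed under an assumed restricted eigenvalue condition.

The outer layer of our argument is standard. Passing from concentration to a restricted isometry by nets follows Baraniuk et al.\ \cite{BDDW}. The contraction step is the usual one for iterative hard thresholding \cite[Section 6.3]{FR}, a method that Blumensath \cite{B} extended to unions of subspaces. The closest analysis is that of Roulet et al.\ \cite[Section 4.2]{RFAB}, who also take a union bound over sums of three subspaces. It relies on a singular value theorem for independent rows, which excludes equal bins, and in our normalization its noise coefficient does not tend to zero.

Plan and Vershynin \cite{PV} prove norm concentration for independent columns of fixed length, by decoupling and a recursive bound on the moment generating function. With random bins our summands do not have fixed length. We use a stopping argument instead, as Li \cite{Li} does for sequential random projections. Our cells are a variant of the familiar device of finding independent swaps inside a random permutation; see \cite[Section 4.1]{SYY} for a recent use. Restricted isometries of a design with an identity matrix appended appear in Laska et al.\ \cite{LDB}. Our contribution is to combine these devices so that the whole theorem rests on one lemma.

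\medskip\noindent{\bf Notation.} We write $\nm{\cdot}$ for the Euclidean norm and $\one$ for the vector of ones. Feature $j$ has $b_j$ bins, $\pb=\sum_j b_j$, and $b=\max_j b_j\ge2$. A vector $\vb\in\R^{\pb}$ has blocks $\vb^j\in\R^{b_j}$, and it is \emph{centered} if each block sums to zero. The restriction of $\ub\in\R^n$ to an index set $I$ is $\ub_I$.

\section{Regularized Binned Regression}

We recall the setting of \cite{OMC}, with data $\X\in\R^{n\times p}$ and response $\y\in\R^n$.

\medskip\noindent{\bf Feature binning.} Sort the samples by feature $j$ and cut the list into $b_j$ consecutive bins. The index of the bin containing a sample is its \emph{label}. The $(i,k)$ entry of $\Xb^j\in\R^{n\times b_j}$ is $\sqrt{b_j/n}$ if sample $i$ has label $k$, and is zero otherwise. The design is $\Xb=[\Xb^1~\cdots~\Xb^p]$.

\medskip\noindent{\bf Sparsity and smoothness.} Fix integers $s_L\ge1$ and $1\le s_G\le p$. Let $\Sc_j\subset\R^{b_j}$ be the set of piecewise-constant vectors with at most $s_L$ knots, or else the set of piecewise-linear ones. Each choice of knots gives a subspace that contains $\one$ and has dimension at most $2(s_L+1)\le4s_L$. There are at most $b_j^{s_L}$ choices, since each knot is either unused or in one of $b_j-1$ positions. These facts remain true if continuity is imposed at the knots, or if $s_L$ counts pieces. The constraint set is
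\[
\Cc=\{\bb\in\R^{\pb}:\ \bb\text{ is centered},\ \bb^j\in\Sc_j\text{ for all }j,\ \text{at most $s_G$ blocks are nonzero}\}.
\]

\medskip\noindent{\bf The algorithm.} Regularized Binned Regression (RBR), with quadratic loss and step size one, starts at $\bb_0=0$ and repeats the following steps. Ties are broken arbitrarily.
\begin{enumerate}
\item Compute $\x=\bb_t+\Xb^\top(\y-\Xb\bb_t)$.
\item Subtract from each block $\x^j$ its mean to get $\bar\x^j$, and find a nearest point $\q^j$ of $\Sc_j$ to $\bar\x^j$.
\item Form $\bb_{t+1}$ by keeping the $s_G$ longest blocks $\q^j$ and setting the others to zero.
\end{enumerate}

\section{Main results}

We first specify the random design. We then state the concentration lemma and the convergence theorem that follows from it.

\begin{definition}[Binning schemes]
In \emph{Regular Binning}, $b_j$ divides $n$ and every bin of feature $j$ has size $n/b_j$. In \emph{Binomial Binning}, the bin sizes of feature $j$ are multinomial with $n$ trials and equal probabilities, drawn independently of $\X$ and of the other features' bin sizes.
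\end{definition}

\begin{assumption}\label{ass}
The matrix $\X$ has i.i.d.\ rows, independent columns and continuously distributed entries.
\end{assumption}

\subsection{Concentration and convergence guarantees}

\begin{lemma}\label{lem:conc}
Let Assumption \ref{ass} hold and use either scheme. Fix a centered $\vb\in\R^{\pb}$ and a vector $\w\in\R^n$ with $\nm{\vb}^2+\nm{\w}^2=1$. For $0<\eps\le1$,
\[
\Pro\Big(\big|\nm{\Xb\vb+\w}^2-1\big|>\eps\Big)\le2\exp\Big(-\frac{n\eps^2}{20b^2}\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and use either scheme. Let $\y=\Xb\bt+\z$, where $\bt\in\Cc$ and the noise $\z$ is fixed or independent of $\Xb$. Put $C=1/(2560b^2)$ and $c=50/C$, and let $n_0$ be any number with
\[
n>n_0\ge c\,s_Ls_G\log\pb .
\]
With probability at least $1-\exp(-Cn_0)$, for all $\bt\in\Cc$ and all $\tau\ge0$ the RBR iterates satisfy
\begin{equation}\label{eq:main}
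\nm{\bb_\tau-\bt}\le\Big(\frac{n_0}{n}\Big)^{\tau/2}\nm{\bt}+\eta\nm{\z}
\end{equation}
with $\eta=\sqrt{n_0/n}$.
\end{theorem}

The proof occupies Appendices \ref{app:proj}--\ref{app:main}. In outline, Lemma \ref{lem:conc} and a union bound show that $(\vb,\w)\mapsto\Xb\vb+\w$ nearly preserves inner products on every subspace that one iteration can involve. Expanding a square then gives the error recursion.

The following remarks compare this result with \cite[Theorem 3.4]{OMC}, where $b$ is a constant and $n_0=c\,s_Ls_G\log\pb$.
\begin{itemize}
\item {\bf Regular Binning.} The original claim is \eqref{eq:main} with $\eta=2$ and probability $1-\exp(-Cn)-\pb^{-10}$, under the further condition $n\ge c\,s_G^2b\log\pb$. Since $\exp(-Cn_0)\le\pb^{-50}$ and $\sqrt{n_0/n}<1$, Theorem \ref{thm:main} implies this claim without the further condition.
\item {\bf Binomial Binning.} The original claim is \eqref{eq:main} with $\eta=\sqrt{n_0/n}$ and probability $1-\exp(-Cn)$. A failure probability exponentially small in $n$ does hold at every fixed rate $\rho\in(0,1)$: once $\rho^2n\ge c\,s_Ls_G\log\pb$, take $n_0=\rho^2n$. It does not hold when $n_0/n\to0$, as shown below.
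\item {\bf The noise.} Independence of $\z$ is implicit in \cite{OMC}, and a vanishing $\eta$ is impossible for arbitrary $\z$. Indeed, for $\vb\in\Cc$ the pairs $(\bt,\z)=(\vb,0)$ and $(0,\Xb\vb)$ give the same data. The bound with $\eta=2$ does hold for arbitrary $\z$, by Proposition \ref{prop:adv}.
\end{itemize}

\subsection{Sharpness and dependent noise}

The next two statements support the remarks above. Neither is used in the proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Use Binomial Binning with all $b_j=2$, and take $\bt=0$ and $\z=\one/\sqrt n$. Fix $p,s_G,s_L,n_0$, and let $g$ be standard normal. Then
\[
\liminf_{n\to\infty}\Pro\Big(\text{\eqref{eq:main} fails for $\tau=1$, $\eta=\sqrt{n_0/n}$}\Big)\ge\Pro(|g|>\sqrt{n_0}).
\]
\end{proposition}

The right side is positive, so the failure probability cannot be at most $\exp(-Cn)$. It equals $\exp(-(\frac12+o(1))n_0)$ for large $n_0$, so the exponent in Theorem \ref{thm:main} has the right order.

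\begin{proposition}\label{prop:adv}
There is $\theta\in(0,1)$, depending only on $b$, such that Theorem \ref{thm:main} holds simultaneously for all $\z\in\R^n$ when $c,C,\eta$ are replaced by $c/\theta^2,\ C\theta^2,\ 2$.
\end{proposition}

\section{Conclusions}

The convergence of RBR follows from one concentration inequality, which treats random bins, equal bins and noise alike. In particular, the dependence between rows caused by equal bins does not increase the sample bound. Two questions remain outside this argument.

\smallskip
$\bullet$ {\bf Many bins:} Our threshold carries a factor $b^2$, which we have not tried to optimize.

$\bullet$ {\bf Correlated features:} The martingale uses independence across features. It would be useful to know what survives under weak dependence.

\appendix

\section{Projection onto the constraint set}\label{app:proj}

The following fact is \cite[Theorem A.1]{OMC}. We reprove it to keep the argument self-contained.

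\begin{lemma}\label{lem:proj}
Steps 2 and 3 of RBR return a nearest point of $\Cc$ to $\x$.
\end{lemma}

\begin{proof}
The vector $\q^j$ is the orthogonal projection of $\bar\x^j$ onto a subspace containing $\one$. Hence $\q^j$ is centered and orthogonal to $\x^j-\q^j$. For centered $\ab$ we have $\nm{\x^j-\ab}^2=\nm{\x^j-\bar\x^j}^2+\nm{\bar\x^j-\ab}^2$. So $\q^j$ is a nearest centered point of $\Sc_j$ to $\x^j$, at squared distance $\nm{\x^j}^2-\nm{\q^j}^2$. The least squared distance attainable with blocks in a set $J$ is therefore $\nm{\x}^2-\sum_{j\in J}\nm{\q^j}^2$. Step 3 minimizes this over $|J|\le s_G$.
\end{proof}

\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}

We use Hoeffding's lemma \cite{H}: if $Y$ takes values in an interval of length $\ell$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2\ell^2/8}$ for all real $\lambda$.

\medskip\noindent{\bf Cells.} By Assumption \ref{ass}, different features are labelled independently, and the law of each labelling is invariant under permutations of the samples. Such a law is determined by the law of the bin sizes. We may therefore generate the labels of feature $j$ as follows.
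\begin{itemize}
\item \emph{Binomial:} make each sample a cell, and give it an independent uniform label.
\item \emph{Regular:} partition the samples uniformly at random into cells of size $b_j$, and label each cell by an independent uniform permutation of $1,\dots,b_j$.
\end{itemize}
Condition on the partitions of all features. In both schemes, cells are labelled independently, each label is uniform, and no label is repeated in a cell. Thus $\bxi=\Xb^j\vb^j$ has independent restrictions $\bxi_I$ to the cells $I$ of feature $j$. Since $\vb^j$ sums to zero,
\begin{equation}\label{eq:cells}
\E\xi_i=0,\qquad \E\xi_i^2=\nm{\vb^j}^2/n,\qquad \nm{\bxi_I}\le a:=\sqrt{b/n}\,\nm{\vb^j}.
\end{equation}

\medskip\noindent{\bf The martingale.} For $0\le k\le p$ put
\[
\w_k=\w+\sum_{j\le k}\Xb^j\vb^j,\qquad M_k=\nm{\w_k}^2-\nm{\w}^2-\sum_{j\le k}\nm{\vb^j}^2 .
\]
Then $M_0=0$ and $M_p=\nm{\Xb\vb+\w}^2-1$. Let $T$ be the first $k$ with $|M_k|>\eps$, or $T=p$ if there is none. Since $|M_p|>\eps$ implies $|M_T|>\eps$, it suffices to bound the tails of $M_T$.

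Condition on the labels of the first $j-1$ features. They determine $\ub=\w_{j-1}$ and whether $T\ge j$. If $T\ge j$, then $\nm{\ub}^2\le1+\eps\le2$. The increment
\[
M_j-M_{j-1}=\sum_I\Big(2\ip{\ub_I}{\bxi_I}+\nm{\bxi_I}^2\Big)-\nm{\vb^j}^2
\]
has mean zero by \eqref{eq:cells}. The sum has at most $n$ independent terms, and the term of cell $I$ lies in an interval of length $4a\nm{\ub_I}+a^2$. On $\{T\ge j\}$, Hoeffding's lemma bounds the conditional expectation $\E_{j-1}$ by
\[
\log\E_{j-1}e^{\lambda(M_j-M_{j-1})}
\le\frac{\lambda^2}{8}\sum_I\big(4a\nm{\ub_I}+a^2\big)^2
\le\lambda^2\Big(8a^2+\frac{na^4}{4}\Big)
\le\frac{5b^2\lambda^2}{n}\nm{\vb^j}^2 .
\]
The last step uses $\nm{\vb^j}\le1$ and $b\ge2$. On $\{T<j\}$ the stopped process does not move. Taking conditional expectations successively for $j=p,\dots,1$ and using $\sum_j\nm{\vb^j}^2\le1$, we get
\[
\E e^{\lambda M_T}\le\exp(5b^2\lambda^2/n).
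\]
Markov's inequality with $\lambda=\pm n\eps/(10b^2)$ gives the stated bound for every choice of partitions, and hence unconditionally. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the standard $1/4$-net bound \cite[Lemmas 5.2 and 5.4]{V}: a Euclidean space of dimension $d$ contains a set $\mathcal N$ of at most $9^d$ unit vectors such that every symmetric bilinear form $B$ on the space satisfies $|B(\ub,\ub')|\le2\nm{\ub}\nm{\ub'}\max_{\x\in\mathcal N}|B(\x,\x)|$.

Condition on $\z$, and put $s=s_Ls_G$ and $\rho=\sqrt{n_0/n}<1$. Define $\A(\vb,\w)=\Xb\vb+\w$ on the Euclidean space $\R^{\pb}\times\R^n$.

\medskip\noindent{\bf Union bound.} Choosing $s_G$ features and their knots expresses $\Cc$ as a union of at most $(\sum_jb_j^{s_L})^{s_G}\le\pb^{s}$ subspaces of dimension at most $4s$. For each triple $V_1,V_2,V_3$ of these, take a net in
\[
W=(V_1+V_2+V_3)\times\operatorname{span}(\z),\qquad \dim W\le13s .
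\]
Apply Lemma \ref{lem:conc} with $\eps=\rho/8$ at every point of every net. Since $2\cdot9^{13}\le2^{47}\le\pb^{47}$ and $Cn_0\ge50s\log\pb$, the total failure probability is at most
\[
\pb^{3s}\cdot9^{13s}\cdot2e^{-2Cn_0}\le\pb^{50s}e^{-2Cn_0}\le e^{-Cn_0}.
\]
Outside this event, the net bound gives, for every such $W$,
\begin{equation}\label{eq:rip}
\big|\ip{\ub}{\ub'}-\ip{\A\ub}{\A\ub'}\big|\le\frac\rho4\nm{\ub}\nm{\ub'}\qquad\text{for all }\ub,\ub'\in W.
\end{equation}

\medskip\noindent{\bf Contraction.} Let $\h_t=\bb_t-\bt$. Step 1 of RBR produces $\x=\bt+\eb_t$, where
\[
\eb_t=\h_t-\Xb^\top(\Xb\h_t-\z).
\]
Since $\bt\in\Cc$, Lemma \ref{lem:proj} gives $\nm{\h_{t+1}-\eb_t}^2\le\nm{\eb_t}^2$. The vectors $\ub=(\h_{t+1},0)$ and $\ub'=(\h_t,-\z)$ lie in a common $W$, because $\bb_t,\bb_{t+1},\bt\in\Cc$. Expanding the square and using \eqref{eq:rip},
\[
\nm{\h_{t+1}}^2\le2\ip{\h_{t+1}}{\eb_t}
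=2\big(\ip{\ub}{\ub'}-\ip{\A\ub}{\A\ub'}\big)
\le\frac\rho2\nm{\h_{t+1}}\big(\nm{\h_t}+\nm{\z}\big).
\]
Thus $\nm{\h_{t+1}}\le\frac\rho2(\nm{\h_t}+\nm{\z})$. As $\h_0=-\bt$ and $\sum_{k\ge1}(\rho/2)^k\le\rho$, we conclude that
\[
\nm{\h_\tau}\le(\rho/2)^\tau\nm{\bt}+\rho\nm{\z},
\]
which implies \eqref{eq:main}. \qed

\section{Proofs of Propositions \ref{prop:sharp} and \ref{prop:adv}}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Here $\Sc_j=\R^2$. Let $N\sim\mathrm{Binomial}(n,1/2)$ be the size of the first bin of feature 1. The first block of $\Xb^\top\z$ is $\frac{\sqrt2}{n}(N,n-N)$, which has length $|2N-n|/n$ after centering. RBR keeps a longest block, so $\nm{\bb_1}\ge|2N-n|/n$. The right side of \eqref{eq:main} is $\sqrt{n_0/n}$. The bound therefore fails whenever $|2N-n|/\sqrt n>\sqrt{n_0}$, and the central limit theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:adv}]
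We first show that projection onto $\Cc$ loses a factor strictly below $2$. Among the subspaces forming $\Cc$, choose $U\ni\bt$ and $V\ni\bb_{t+1}$. Let $P_U,P_V,P$ be the orthogonal projectors onto $U,V,U+V$. The projectors $Q=P-P_U$ and $Q'=P-P_V$ have ranges meeting only in $0$, so $QQ'$ has operator norm less than $1$. Both are block diagonal, and only finitely many blocks can occur for a given $b$. This norm is therefore at most some $\gamma=\gamma(b)<1$.

With $\x=\bt+\eb_t$ as above, put $\eb=P\eb_t$ and $\rb=Q'\x$. By Lemma \ref{lem:proj}, $\bb_{t+1}=P_V\x$ and $\nm{\x-P_V\x}\le\nm{\x-P_U\x}$. Hence
\[
\h_{t+1}=\eb-\rb,\qquad \nm{\rb}\le\nm{Q\x}=\nm{Q\eb}\le\nm{\eb}.
\]
It follows that $\nm{\eb+\rb}\ge\nm{Q\eb}-\nm{Q\rb}\ge(1-\gamma)\nm{\rb}$. The parallelogram law now gives
\[
\nm{\h_{t+1}}^2\le2\nm{\eb}^2+\big(2-(1-\gamma)^2\big)\nm{\rb}^2\le\kappa^2\nm{\eb}^2,
\qquad \kappa:=\sqrt{4-(1-\gamma)^2}<2 .
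\]

Set $\theta=(2-\kappa)/2$. Run the union bound of Appendix \ref{app:main} with $0$ in place of $\z$ and $\theta^2n_0$ in place of $n_0$. With probability at least $1-\exp(-C\theta^2n_0)$, it yields \eqref{eq:rip} with constant $\delta=\frac\theta4\sqrt{n_0/n}$ on the spaces $(V_1+V_2+V_3)\times\{0\}$. On this event, testing $\eb_t$ against unit vectors of $U+V$ gives $\nm{\eb}\le\delta\nm{\h_t}+(1+\delta)\nm{\z}$ for every $\z$. Iterating,
\[
\nm{\h_\tau}\le(2\delta)^\tau\nm{\bt}+\frac{\kappa(1+\delta)}{1-2\delta}\nm{\z}.
\]
Finally, $2\delta\le\sqrt{n_0/n}$, and the last coefficient is at most $2$ because $\delta\le(2-\kappa)/8$.
\end{proof}

\end{document}
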